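# Computational Limits of the Instrumental Variable Approach to Confounded Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrumental variable (IV) can identify the value of a target policy in a confounded Markov decision process (MDP), and this value has a doubly robust, efficient estimator (Xu et al., 2022). This paper shows that computing the value can be intractable even when the observed process is known exactly, through the source code of a fast simulator. Under the decisional Diffie–Hellman (DDH) assumption, no polynomial-time algorithm guesses the sign of the value noticeably better than chance. This holds with a randomized instrument of constant strength, a binary memoryless confounder and a bounded marginal importance ratio. Under the exponential form of the assumption, Monte Carlo with products of signed weights is optimal up to a constant in the exponent. We also determine which treatment probabilities are tractable, and show that hardness of this kind requires a cryptographic assumption.

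*Keywords: Instrumental Variables, Off-Policy Evaluation, Curse of Horizon, Computational Lower Bounds, Generative Models.*

## 1 Introduction

Off-policy evaluation (OPE) is usually treated as a statistical problem. Without confounding there is a good reason for this. Once the observed transitions can be simulated, we can run the target policy in the simulator and average its rewards, however large the state space is.

Xu et al. (2022) extended OPE to confounded MDPs by means of a binary instrument. Their identification formula weights a trajectory by a product of factors that can be negative. They avoid the variance of this product by fitting a Q-function and a marginal importance ratio. The product reappears in their real data analysis, where they use $10^8$ trajectories to obtain a benchmark value in an environment that they built themselves.

We ask whether this cost can be removed. Suppose that the observed process has been learned perfectly, in the form of a generative model. Can the identified value then be computed in time polynomial in the horizon $H=(1-\gamma)^{-1}$? Our contributions are as follows.

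**Firstly**, under DDH the answer is no. We construct models whose normalized value is nearly $+1$ or nearly $-1$, and whose simulators cannot be told apart in polynomial time. The marginal importance ratio is bounded by a constant, and the structural equations and nuisance functions all have small programs. To our knowledge, this is the first hardness result for an IV-identified policy value with a known observed law.

**Secondly**, the bound is tight. Let $\kappa$ be the total absolute mass of the IV weights. Under exponential DDH, evaluating the policy that always treats takes time $\kappa^{\Theta(H)}$, and the product-weight estimator attains this. For stochastic policies we obtain a dichotomy: a treatment probability is tractable exactly when it can be produced by randomizing the instrument.

**Finally**, we show what restores tractability. It suffices to have one accurate classifier that predicts the instrument from a transition. It follows that hardness of our kind implies the existence of one-way functions.

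Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the lower bound and Section 5 gives the construction. Section 6 contains the dichotomy and the converse, and Section 7 lists open questions. Proofs are in the Supplementary Material.

## 2 Related Works

### 2.1 Instrumental Variables in OPE

The model of Xu et al. (2022) is a sequential version of the no-interaction model of Wang and Tchetgen Tchetgen (2018). Liao et al. (2021), Fu et al. (2022) and Lu et al. (2022) study IV methods for confounded MDPs under other structural conditions. These papers give identification results and estimation guarantees.

### 2.2 Lower Bounds in Reinforcement Learning

Exponential sample-size bounds for OPE are known under linear function approximation (Zanette, 2021) and under partial observability (Jajoo, 2026; Luo et al., 2026). Those obstacles are statistical, whereas our input determines the answer exactly.

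The closest computational results are those of Kane et al. (2022) and Golowich et al. (2024), the latter under cryptographic assumptions. They concern exploration or policy optimization in an unknown, unconfounded environment. There, evaluating a fixed policy from a simulator is easy.

### 2.3 Generative Models and Signed Measures

Rahman et al. (2024) show that every effect identifiable from a causal graph alone can be sampled by training and composing conditional generative models. IV identification also uses subtraction, and we show that exact generators for the observed conditionals do not suffice for it. The distinction between generating from a distribution and evaluating its likelihood goes back to Kearns et al. (1994).

The sign problem of quantum Monte Carlo is NP-hard (Troyer and Wiese, 2005). That result does not apply here, since our signed mixture must be a probability kernel at every state. Meeting this constraint is the main difficulty of the construction.

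### 2.4 Borrowed Tools

We hide a binary key in a matrix of group elements, as do Boneh et al. (2008) and Naor and Segev (2009), and our indistinguishability proof is their hybrid argument. Guessing one coordinate of a key, so that a wrong guess produces a random instance, comes from search-to-decision reductions (Blum et al., 1993; Regev, 2005). Our contribution is to arrange for the negative IV weight to cancel the wrong guesses exactly. Section 6 also uses the restoring stages of von Neumann (1956) and classifier-based rejection sampling (Azadi et al., 2019).

## 3 Preliminaries

The state space is a finite set of bit strings, and $S_0\sim\nu$. At time $t$, a confounder $U_t$ is drawn afresh given $S_t$. The instrument $Z_t$ is an independent fair coin, and a binary action $A_t$ is drawn given $(S_t,Z_t,U_t)$. The pair $Y_t=(R_t,S_{t+1})$, with $|R_t|\le1$, is then drawn from a structural kernel $K_{A_t,U_t}(\cdot\mid S_t)$.

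**Assumption 1. (IV Model)**

(a) $\mathbb P(A_t=1\mid S_t=s,Z_t=z)=p_z$ for known constants $p_0<p_1$.

(b) The signed kernel $D=K_{1,u}-K_{0,u}$ does not depend on $u$.

Part (b) is the no-interaction condition of Xu et al. (2022), imposed on distributions as their identification of the transition law requires. It implies their condition on means, so our examples lie in their model.

The target policy takes action 1 with probability $\pi$. Throughout, $p_0,p_1,\pi$ are fixed rationals, $\delta=p_1-p_0$, $q=1-p_1$, and $H$ is an integer. Let $P_z$ be the law of $Y_t$ given $S_t$ and $Z_t=z$, and let $K^\pi$ be its law given $S_t$ under the target policy. With $K_0=\mathbb E_UK_{0,U}$, we have $P_z=K_0+p_zD$ and $K^\pi=K_0+\pi D$. This gives the one-step form of their identification theorem:

$$K^\pi=c_0P_0+c_1P_1,\qquad c_0=\frac{p_1-\pi}{\delta},\quad c_1=\frac{\pi-p_0}{\delta}.\tag{1}$$

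Put $\kappa=|c_0|+|c_1|$. Then $\kappa=1$ if $\pi\in[p_0,p_1]$, and $\kappa>1$ otherwise.

Our objective is the normalized value

$$J^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E^\pi R_t\in[-1,1].$$

Let $d^\pi(s)=(1-\gamma)\sum_t\gamma^t\mathbb P^\pi(S_t=s)$, and let $p_\infty$ be the stationary law of the observed state process. The marginal importance ratio is $\omega^\pi=d^\pi/p_\infty$.

A *simulator* is a pair of programs:

- $\mathrm{Init}$ samples from $\nu$.
- $\mathrm{Step}(s,z,a)$ samples from the law of $Y_t$ given $(S_t,Z_t,A_t)=(s,z,a)$, for each pair $(z,a)$ of positive probability.

Programs may draw uniform random integers from any finite range. The *size* of a program bounds both its length and its running time. An evaluation algorithm receives $H$ and the source code of a simulator of size $N$. It can therefore generate offline data, choose instruments adaptively, restart from any state, and inspect or alter the code.

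**Proposition 1.** *For $\alpha\in(0,1)$, the value $J^\pi$ can be estimated to within $\alpha$, with probability at least $2/3$, in time*

$$\mathrm{poly}(N,H,1/\alpha)\cdot\kappa^{2\lceil H\ln(2/\alpha)\rceil}.$$

*If $K_{a,u}$ does not depend on $u$, time $\mathrm{poly}(N,H,1/\alpha)$ suffices.*

## 4 Hardness

Fix an efficiently generated family of groups $\mathbb G_\lambda=\langle g\rangle$ of prime order $\ell\in(2^{\lambda-1},2^\lambda)$, with unique encodings and polynomial-time operations. Write $\mathbb F$ for the field with $\ell$ elements. The DDH problem is to distinguish $(g^u,g^v,g^{uv})$ from $(g^u,g^v,g^w)$, for independent uniform $u,v,w\in\mathbb F$. The *advantage* of a distinguisher is the difference between its two acceptance probabilities. Distinguishers may use advice depending on $\lambda$.

**Assumption 2. (DDH)**

(a) Standard form: every polynomial-time distinguisher has advantage $\lambda^{-\omega(1)}$.

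(b) Exponential form: for some $c>0$ and all large $\lambda$, every distinguisher running in time $2^{c\lambda}$ has advantage below $2^{-c\lambda}$.

Form (b) holds against generic algorithms (Shoup, 1997) and is consistent with all known classical attacks on suitable elliptic curves.

**Theorem 1. (Hardness with an Exact Simulator)** *Let $\pi=1$ and $0\le p_0<p_1<1$, and fix a rational $\epsilon\in(0,1)$. For every large $H$ there is a random model satisfying Assumption 1, with an exact simulator of size $\mathrm{poly}(H)$ that can be generated in time $\mathrm{poly}(H)$, such that:*

*(a) $|J^\pi|\ge1-\epsilon$ always, and the sign of $J^\pi$ is a fair coin;*

*(b) $U_t$ is binary, and $\omega^\pi\le 20/(q\epsilon)$ at every state;*

*(c) programs of size $\mathrm{poly}(H)$ sample all the kernels $K_{a,u}$ and compute $\omega^\pi$ and the Q-function $Q^\pi(s,z,a)$.*

*Under Assumption 2(a), every polynomial-time algorithm given the simulator finds the sign of $J^\pi$ with probability at most $1/2+H^{-\omega(1)}$. Under Assumption 2(b), for all large $H$, finding it with probability $2/3$ takes time at least*

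$$(1+\kappa)^{c\,\epsilon\,qH/25}.$$

**Remark 1.** Take $\epsilon=1/4$ and $\alpha=1/2$. Up to polynomial factors, the worst-case running time lies between

$$(1+\kappa)^{cqH/100}\qquad\text{and}\qquad\kappa^{3H+2}.$$

The two exponents agree up to a factor depending only on $c$ and $q$, however weak the instrument is. In this sense the product-weight estimator is optimal in both the horizon and the instrument strength.

**Remark 2.** Theorem 3 of Xu et al. (2022) gives consistency when either $Q^\pi$ or $\omega^\pi$ is fitted correctly, with the propensities known. Here both functions have small programs and the efficiency bound is polynomial in $H$. Still, neither can be fitted in polynomial time accurately enough for their estimator to recover even the sign of the value. Their theorem concerns a fixed model and is not contradicted, but it cannot be strengthened to a general polynomial-time guarantee.

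**Remark 3.** The theorem covers $p_0=0$ and $p_1=1/2$. In their advertising example, this means that the ad is never shown without a bid and that half of the bids win. By Proposition 1, the same task is easy if either the confounding or the long horizon is removed.

## 5 Construction

Each state carries a hidden bit, locked by a key with $k$ digits. Anyone can remove one digit by guessing it, but a wrong guess erases the bit. The simulator makes such guesses, and almost certainly loses the bit before the key is used up. Formula (1) subtracts exactly the outcomes of the wrong guesses. The target policy therefore carries the bit intact to $k=0$, where it is paid out as the reward.

### 5.1 Encoding a Bit

Fix integers $B\ge2$, $n\ge1$ and $m\ge Bn+1$, and a group element $h=g^\sigma$. For $0\le k\le n$, a *key* is a vector $x\in\{0,1\}^{Bk}$ with exactly one 1 in each of its $k$ blocks of length $B$. A state at level $k$ consists of:

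- the number $k$;
- the entrywise power $g^M$ of a matrix $M\in\mathbb F^{m\times(Bk+1)}$;
- *tags* $(g^{r_i},h^{r_i}g^{x_i})$ for $1\le i\le Bk$, with $r_i\in\mathbb F$. These are ElGamal (1985) encryptions of the entries of a key $x$.

The state encodes

$$b=1\ \text{ if }\ \ker M=\mathrm{span}\{(x,-1)\},\qquad b=0\ \text{ if }\ \ker M=\{0\}.$$

Let $\mathcal S_{k,b}$ be the class of level-$k$ states encoding $b$, and let $\mu_{k,b}$ be its uniform distribution. The state space is the union of these classes. The tags are needed only for Theorem 1(c).

**Proposition 2.**

*(a) Given $h$ but not $\sigma$, each of the following can be done exactly in time $\mathrm{poly}(m,\lambda)$:*

- *(i) given $(k,b)$, sample from $\mu_{k,b}$;*
- *(ii) given any $s\in\mathcal S_{k,b}$, with $b$ unknown, sample from $\mu_{k,b}$;*
- *(iii) given any $s\in\mathcal S_{k,b}$, with $b$ unknown and $k\ge1$, sample from*
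$$\mathsf{Guess}=B^{-1}\mu_{k-1,b}+(1-B^{-1})\mu_{k-1,0};$$
- *(iv) given $s\in\mathcal S_{0,b}$, find $b$.*

*(b) Given $\sigma$, the bit of any state can be found in time $\mathrm{poly}(m,\lambda)$.*

*(c) Let $\sigma$ be uniform, $\ell\ge19$ and $B^n\ge\ell^2$. Suppose an algorithm running in time $T$, given $(h,s)$, distinguishes $s\sim\mu_{n,1}$ from $s\sim\mu_{n,0}$ with advantage $\alpha$. Then DDH can be solved in time $T+\mathrm{poly}(m,\lambda)$ with advantage at least $(\alpha-\ell^{-1/2})/(3m^2)$.*

We call operation (ii) *refreshing*.

### 5.2 The Confounded MDP

Set

$$\theta=\frac{\delta}{3(\delta+q)}=\frac{2}{3(1+\kappa)},\qquad B=\Big\lfloor\frac{1+1/\theta}{2}\Big\rfloor,\qquad n=\Big\lfloor\frac{\epsilon qH}{6}\Big\rfloor,\qquad \rho=\frac{\epsilon}{2H}.$$

Take $m=Bn+1$ and $\lambda=\lfloor\frac n2\log_2B\rfloor$. Then $B\ge2$ and $B^n\ge\ell^2$.

Draw a uniform $\sigma$, a fair bit $b^*$ and a state $s^*\sim\mu_{n,b^*}$. The initial law is $\nu=\mu_{n,b^*}$. The confounder and the action follow

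$$U_t\sim\mathrm{Bernoulli}(q),\qquad \mathbb P(A_t=1\mid S_t,Z_t=z,U_t=u)=(1-u)\,p_z/p_1.\tag{2}$$

At a state $s\in\mathcal S_{k,b}$ with $k\ge1$, the reward is zero. Let $\mathsf{Stay}$ be the point mass at $s$, and define

$$\mathsf{Keep}=\mu_{k-1,b},\qquad\mathsf{Fresh}=\tfrac12(\mu_{k-1,0}+\mu_{k-1,1}),\qquad G=\theta\,\mathsf{Keep}+(1-\theta)\,\mathsf{Fresh}.$$

The next state is drawn from

$$\begin{aligned}
K_{1,0}&=\mathsf{Stay}, & K_{1,1}&=\tfrac23\mathsf{Stay}+\tfrac13\mathsf{Keep},\\
K_{0,0}&=G+\tfrac13(\mathsf{Stay}-\mathsf{Keep}),\qquad & K_{0,1}&=G.
\end{aligned}\tag{3}$$

At a state in $\mathcal S_{0,b}$, the reward is $2b-1$. For every $(a,u)$, the process restarts from $\frac12(\mu_{n,0}+\mu_{n,1})$ with probability $\rho$ and otherwise stays where it is.

## 6 Extensions

### 6.1 Stochastic Target Policies

A stochastic policy sometimes takes action 0, which destroys the bit in (3). To tolerate this, we store many copies of the bit. Stacking two encoded matrices computes the AND of their bits. The identity $b\vee b'=b+b'-b\wedge b'$ then lets formula (1) compute their OR, which replenishes lost copies.

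Call a simulator *nearly exact* if $\mathrm{Init}$ is exact and $\mathrm{Step}$ is within $2^{-H^2}$ of the correct law, in total variation, at every state. For fixed $\alpha$ and large $H$, this error is too small to affect Proposition 1.

**Theorem 2. (Dichotomy)** *Let $\pi\in[0,1]\setminus[p_0,p_1]$, and fix a rational $\epsilon\in(0,1)$. For every large $H$ there is a random model satisfying Assumption 1, with a nearly exact simulator of size $\mathrm{poly}(H)$. It has a binary confounder, satisfies $\omega^\pi\le\mathrm{poly}(H)$, and has properties (a) and (c) of Theorem 1. Finding the sign of $J^\pi$ with probability $2/3$ takes superpolynomial time under Assumption 2(a), and time $2^{\Omega(H/\log H)}$ under Assumption 2(b).*

*Consequently, under Assumption 2(a), evaluation to a fixed accuracy $\alpha<1$ from nearly exact simulators is possible in polynomial time if and only if $p_0\le\pi\le p_1$.*

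**Remark 4.** The interval $[p_0,p_1]$ consists of the treatment probabilities that an experimenter can implement through the instrument. The no-interaction assumption identifies all the others, and each of them is intractable in the worst case.

### 6.2 Conditions for Tractability

Let $\bar P=(P_0+P_1)/2$ and $e(s,y)=\mathbb P(Z_t=1\mid S_t=s,Y_t=y)$. For a possibly randomized classifier $\widehat e$ with values in $[0,1]$, define

$$\mathcal E=\mathbb E_{S\sim d^\pi,\;Y\sim\bar P(\cdot\mid S)}\,|\widehat e(S,Y)-e(S,Y)|.$$

**Theorem 3. (Converse)** *Suppose that Assumption 1 holds and the simulator is exact.*

*(a) With access to $\widehat e$, the value can be estimated to within $\alpha+4\kappa H\mathcal E$, with probability $0.9$, in time $\mathrm{poly}(N,H,\kappa,1/\alpha)$.*

*(b) Accuracy $\alpha$ is attainable in polynomial time if the likelihoods $P_z(y\mid s)$ can be evaluated, or if an NP oracle is available.*

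*(c) Suppose a procedure running in time $\mathrm{poly}(H)$ generates a random simulator together with a sampler for a state distribution $\mu$, both of size $\mathrm{poly}(H)$, with $d^\pi\le\mathrm{poly}(H)\,\mu$. If one-way functions do not exist, then for every $\alpha>0$ some polynomial-time algorithm attains accuracy $\alpha$ with probability $2/3$, for infinitely many $H$.*

**Remark 5.** The models of Theorem 1 satisfy the hypothesis of (c), with $\mu$ the average of the $\mu_{k,b}$. Average-case hardness under polynomial overlap thus follows from DDH and implies one-way functions. By (b), even an unconditional worst-case superpolynomial bound would prove $\mathrm P\ne\mathrm{NP}$.

**Remark 6.** Part (b) has a practical reading. Under confounding, a fitted model with tractable likelihoods can be exponentially more useful than one that only generates samples, provided that the fitted model satisfies Assumption 1(b).

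## 7 Future Work

We have shown that an instrument can identify a policy value that no efficient algorithm recovers from a perfect simulator. The examples are artificial, and they do not rule out fast algorithms for structured state spaces.

Three questions remain. Theorem 2 loses a factor $\log H$ in the exponent and needs a slightly inexact simulator, and we do not know whether either is necessary. DDH fails against quantum computers, so the quantum complexity of the problem is open. Finally, it is unknown whether one-way functions alone suffice for hardness.

---

# SUPPLEMENTARY MATERIAL

## A Proof of Proposition 1

Let $T=\lceil H\ln(2/\alpha)\rceil$. Simulate a trajectory in which $Z_t=z$ with probability $|c_z|/\kappa$, and compute

$$X=(1-\gamma)\sum_{t<T}\gamma^tR_t\prod_{j\le t}\kappa\,\mathrm{sign}(c_{Z_j}).$$

By (1), $|\mathbb EX-J^\pi|\le\gamma^T\le\alpha/2$. Since $|X|\le\kappa^T$, Chebyshev's inequality shows that the mean of $O(\kappa^{2T}/\alpha^2)$ copies suffices.

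If $K_{a,u}$ does not depend on $u$, then $\mathrm{Step}(s,a,a)$ samples the structural kernel of action $a$. This call is defined because $p_1>0$ and $p_0<1$. We can then simulate the target policy directly. ∎

## B Proof of Proposition 2

A union bound over hyperplanes gives the following fact, which we use repeatedly:

$$\mathbb P(m\text{ independent uniform vectors fail to span }\mathbb F^d)\le\frac{\ell^{d-m}}{\ell-1}.\tag{4}$$

Also, given $g^M$ and a known matrix $\Lambda$, group operations suffice to compute $g^{\Lambda M}$ and $g^{M\Lambda}$.

**Step 1: Refreshing.** Perform three operations.

1. Permute each block uniformly, applying the same permutations to the tags and to the first $Bk$ columns of $M$. This preserves the bit and makes the key uniform.
2. Multiply each tag by $(g^r,h^r)$, with a fresh uniform $r$. This makes the tags uniform given the key.
3. Replace $M$ by $\Lambda M$, with $\Lambda$ uniform in $\mathrm{GL}_m(\mathbb F)$. Two matrices of the same shape and kernel differ by an invertible left factor, so $\Lambda M$ is uniform among matrices with the kernel of $M$.

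Every key has the same number of states in $\mathcal S_{k,b}$, so the output has law $\mu_{k,b}$. The matrix $\Lambda$ can be drawn exactly by choosing each row uniformly outside the span of the earlier rows. This proves (ii). For (i), refresh any fixed member of $\mathcal S_{k,b}$.

**Step 2: Guessing.** Write $x=(x',x'')$, where $x''$ is the last block. Choose $j\in\{1,\dots,B\}$ uniformly, let $\mathbf e_j$ be the $j$th unit vector, and define the injective linear map

$$\iota_j:\mathbb F^{B(k-1)+1}\to\mathbb F^{Bk+1},\qquad \iota_j(v,t)=(v,-t\mathbf e_j,t).$$

Replace $M$ by $M\iota_j$, and discard the last block of tags.

If $b=0$, then $M\iota_j$ is injective. If $b=1$, then $(v,t)\in\ker M\iota_j$ exactly when $(v,-t\mathbf e_j,t)=-t(x',x'',-1)$. The kernel is therefore spanned by $(x',-1)$ if $x''=\mathbf e_j$, and is zero otherwise.

In both cases the result lies in $\mathcal S_{k-1,b}$ for the correct guess and in $\mathcal S_{k-1,0}$ for each of the others. Refreshing it proves (iii).

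**Step 3: Decoding.** At level 0, $M$ is a single column, and $b=1$ exactly when every entry of $g^M$ is the identity. This proves (iv). Given $\sigma$, the tags reveal each $g^{x_i}\in\{1,g\}$ and hence $x$. We can then test whether $M(x,-1)^\top=0$ in the exponent. This proves (b).

**Step 4: Indistinguishability.** Let $u\in\mathbb F^a$ and $v\in\mathbb F^{a'}$ be uniform. We can pass from $(g^u,g^v,g^{uv^\top})$ to $(g^u,g^v,g^W)$, with $W$ uniform, by changing one entry at a time. Each change is one DDH instance. Indeed, embed the challenge as $g^{u_i}$, $g^{v_j}$ and entry $(i,j)$, and choose all other coordinates of $u$ and $v$. Every other product entry then has a known factor in its exponent, so it can be computed. The whole passage costs $aa'$ DDH steps.

Under $\mu_{n,1}$, the key $x$ is uniform and $M=[M'\mid M'x]$, where $M'$ is uniform among $m\times Bn$ matrices of full column rank. Make the following changes in order. In each reduction, the key is chosen by the reduction itself.

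1. Drop the rank condition on $M'$. By (4), this costs at most $1/(\ell-1)$ in total variation.
2. Replace each $h^{r_i}$ by a uniform group element, in $Bn$ DDH steps. The tags are now uniform and independent of $x$.
3. Replace $M'$ by $uv^\top$, in $mBn$ DDH steps. Now $M=u\,(v^\top,\langle v,x\rangle)$.
4. Replace $\langle v,x\rangle$ by an independent uniform scalar. The maps $x\mapsto\langle v,x\rangle$ form a universal hash family, and $x$ is uniform on $B^n$ points. By the leftover hash lemma (Håstad et al., 1999), $(v,\langle v,x\rangle)$ is within $\frac12\sqrt{\ell/B^n}\le\frac12\ell^{-1/2}$ of uniform in total variation.
5. Replace the resulting outer product by a uniform matrix, in $m(Bn+1)$ DDH steps.
6. Restore the tags as encryptions of a uniform key, in $Bn$ DDH steps.
7. Condition $M$ on having full column rank. This costs at most $1/(\ell-1)$.

The final law is $\mu_{n,0}$. The total variation costs sum to at most $\ell^{-1/2}$, and there are at most $3m^2$ DDH steps. One of these steps therefore has advantage at least $(\alpha-\ell^{-1/2})/(3m^2)$. On all intermediate inputs, the algorithm is stopped after time $T$. ∎

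## C Proof of Theorem 1

**Step 1: The model is valid.** The kernel $G$ gives weight $(1+\theta)/2>1/3$ to $\mathsf{Keep}$, so $K_{0,0}$ is a probability kernel. For both actions,

$$K_{a,1}-K_{a,0}=\tfrac13(\mathsf{Keep}-\mathsf{Stay}).$$

Hence $K_{1,u}-K_{0,u}$ does not depend on $u$. At level 0 the four kernels coincide, and the reward is always a function of the current state. Thus Assumption 1(b) holds. Assumption 1(a) follows from (2).

**Step 2: The simulator.** $\mathrm{Init}$ refreshes $s^*$. At level 0, $\mathrm{Step}$ uses operations (i) and (iv). At higher levels there are three cases.

- If $A=1$, then $U=0$, and the next state has law $\mathsf{Stay}$.
- If $Z=1$ and $A=0$, then $U=1$, and the law is
$$G=B\theta\,\mathsf{Guess}+\frac{1-(2B-1)\theta}{2}\,\mu_{k-1,0}+\frac{1-\theta}{2}\,\mu_{k-1,1}.$$
The coefficients are nonnegative by the choice of $B$, and they sum to one.
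- If $Z=0$ and $A=0$, then $U=0$ with probability $\delta/(\delta+q)=3\theta$. The law is
$$G+\theta(\mathsf{Stay}-\mathsf{Keep})=\theta\,\mathsf{Stay}+(1-\theta)\,\mathsf{Fresh}.$$

Proposition 2(a) samples each of these exactly. The source code can be written in time $\mathrm{poly}(H)$ from the public parameters and $(h,s^*)$ alone.

**Step 3: The value.** Put $v=q/3$. At levels $k\ge1$,

$$K^\pi=(1-q)K_{1,0}+qK_{1,1}=(1-v)\,\mathsf{Stay}+v\,\mathsf{Keep}.$$

The target process therefore first reaches level 0 with bit $b^*$, at a time $\tau_0$ with mean $n/v\le\epsilon H/2$. Hence

$$\mathbb E\gamma^{\tau_0}\ge1-\mathbb E\tau_0/H\ge1-\epsilon/2.$$

The process then collects $2b^*-1$ per step until it restarts. After a restart the bit is fair, so later rewards have mean zero. It follows that

$$(2b^*-1)J^\pi=\mathbb E\gamma^{\tau_0}\,\frac{1-\gamma}{1-\gamma(1-\rho)}=\frac{\mathbb E\gamma^{\tau_0}}{1+\gamma\epsilon/2}\ge1-\epsilon.$$

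This proves (a).

**Step 4: Overlap.** Every move either stays in place or lands uniformly on a class, with probabilities that depend only on the current class. Since $\nu$ is uniform on a class, $d^\pi$ is uniform within each class. The observed chain is irreducible, and $p_\infty$ is also uniform within each class. It suffices to compare class masses.

The observed chain leaves each level $k\ge1$ with the same probability $v'\in[q/2,1]$, and leaves level 0 with probability $\rho$. Its transition probabilities between classes are unchanged by flipping the bit. Therefore

$$p_\infty(\mathcal S_{k,b})=\frac1{2(n+v'/\rho)}\quad(k\ge1),\qquad p_\infty(\mathcal S_{0,b})=\frac{v'/\rho}{2(n+v'/\rho)}.$$

Since $n\rho\le q/12\le v'$, the second mass is at least $1/4$. Thus $\omega^\pi\le4$ at level 0. Since $n+v'/\rho\le13H/(6\epsilon)$, the first mass is at least $3\epsilon/(13H)$.

Under the target policy, each descent spends expected time $1/v$ at level $k\ge1$. The expected discounted number of descents begun is at most $1+\rho H\le3/2$. Hence $d^\pi(\mathcal S_{k,b})\le3/(2vH)$, and

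$$\omega^\pi\le\frac{13}{2v\epsilon}\le\frac{20}{q\epsilon}.$$

This proves (b).

A program containing $\sigma$ can read the class of a state by Proposition 2(b), so it can sample every kernel in (3). The functions $Q^\pi$ and $\omega^\pi$ depend on the state only through its class, so they can be stored in tables of polynomial size. This proves (c).

**Step 5: Hardness.** Suppose an algorithm finds the sign of $J^\pi$ with probability $(1+\alpha)/2$ in time $T$. Given $(h,s^*)$, write the simulator and run the algorithm. By Step 3, this distinguishes $b^*=1$ from $b^*=0$ with advantage $\alpha$. Proposition 2(c) then solves DDH in time $T+\mathrm{poly}(H)$ with advantage $(\alpha-\ell^{-1/2})/(3m^2)$.

Both $\lambda$ and $m$ are $\Theta(H)$. If $T$ is polynomial, Assumption 2(a) therefore forces $\alpha=H^{-\omega(1)}$.

If $\alpha\ge1/3$, the DDH advantage exceeds $2^{-c\lambda}$ for large $H$, so Assumption 2(b) forces $T\ge2^{c\lambda-1}$. Finally, $B>(1+3\kappa)/4$ and $B\ge2$ give $1+\kappa<(4B+2)/3\le B^2$. Hence

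$$\lambda\ge\frac{\epsilon qH}{24}\log_2(1+\kappa)-O(1),$$

which yields the stated bound for large $H$. ∎

## D Proof of Theorem 2

By relabelling both the action and the instrument if necessary, assume $\xi=\pi-p_1>0$. Set $B=2$ and

$$L=\lceil2/\xi\rceil,\qquad w=\lceil128\,\xi^{-2}\ln H\rceil,\qquad n=\Big\lfloor\frac{\epsilon H}{8Lw}\Big\rfloor,\qquad \rho=\frac{\epsilon}{8H}.$$

Take $m=2n+1+H^2$ and $\lambda=\lfloor n/2\rfloor$. Draw $\sigma$, $b^*$ and $s^*$ as before, and keep the action model (2).

**Step 1: Encoding lists.** Encode a list of bits by a list of matrices that share one key and one set of tags. Refresh it with a common permutation and independent left factors. As in Appendix B, the result is uniform among encodings of the same list at the same level. Three further operations need no secret.

- *Copying* a bit duplicates its matrix.
- *Splitting* a list replaces each $M$ by the two matrices $M\iota_1$ and $M\iota_2$, drops the last block of tags, and shuffles the list uniformly. It lowers the level by one, doubles the length and preserves the number of ones.
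- The *AND* of two bits is obtained by stacking their matrices, which intersects their kernels, and multiplying on the left by a uniform $m\times2m$ matrix. The new rows are independent and uniform in the row space of the stack. By (4), the multiplication preserves the kernel except with probability at most $2^{-H^2}$.

**Step 2: The model.** A state at level $k\ge1$ holds a generation counter in $\{1,\dots,L\}$, a list of parents, and a list of fewer than $w$ children, all under one key. The initial law is the uniform encoding, at level $n$ and generation 1, of $2w$ parents equal to $b^*$ and no children. It is sampled by copying and refreshing $s^*$.

A transition appends one child. When there are $w$ children, they replace the parents and the counter increases. After generation $L$, the new parents are split and the counter returns to 1. The next state is a uniform encoding of the resulting lists.

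Define kernels $\mathsf{And}$, $\mathsf{Or}$ and $\mathsf{Copy}$ according to the new child. It is, respectively, the AND of two independent uniformly chosen parents, their OR, or a copy of the first. If a fraction $f$ of the parents are ones, the child is a one with probability $f^2$, $2f-f^2$ or $f$. Hence $\mathsf{Copy}=\frac12(\mathsf{And}+\mathsf{Or})$. Set

$$K_{0,0}=\mathsf{And},\qquad K_{1,0}=K_{0,1}=\mathsf{Copy},\qquad K_{1,1}=\mathsf{Or}.$$

These kernels satisfy Assumption 1(b).

Level 0 is absorbing. Its reward is $+1$ if some bit is a one, and $-1$ otherwise. All other rewards are zero.

A *class* now specifies the level, the counter and all the bits. Let $\bar\mu$ choose a class uniformly and then a uniform state in it. We modify every kernel, at every level, so that with probability $\rho$ the next state is drawn from $\bar\mu$ instead. This preserves Assumption 1(b).

By (2), the pair $(a,u)=(1,1)$ never occurs in the observed process. Thus $\mathrm{Step}$ never needs $\mathsf{Or}$, and Step 1 gives a nearly exact simulator computable from $(h,s^*)$.

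**Step 3: The value.** We have $K_{a,u}=\mathsf{Copy}+\frac12(a+u-1)(\mathsf{Or}-\mathsf{And})$, apart from restarts. Under the target policy, $\mathbb E(A+U-1)=\pi+q-1=\xi$. In the absence of restarts, the children of a generation are therefore independent given the parents, and each is a one with probability

$$\varphi(f)=f+\xi f(1-f).$$

If $b^*=0$, all bits remain zero.

Suppose $b^*=1$. The function $\varphi$ is increasing, so $\varphi(f)\ge\min(f,1/2)+3\xi/16$ whenever $f\ge1/4$. By Hoeffding's inequality, the next generation then has a fraction of ones at least $\min(f,1/2)+\xi/8$, except with probability $\exp(-w\xi^2/128)\le1/H$.

After $L$ such generations the fraction is at least $1/2$, and splitting leaves at least $1/4$. By induction and a union bound, some one survives to level 0, except with probability $nL/H\le\epsilon/8$.

Let $\tau$ be independent of the process, with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$, so that $J^\pi=\mathbb E^\pi R_\tau$. The descent takes $nLw$ steps, and $\mathbb P(\tau<nLw)\le\epsilon/8$. A restart occurs before $\tau$ with probability at most $\rho H=\epsilon/8$. Hence $R_\tau=2b^*-1$ with probability at least $1-3\epsilon/8$, and $(2b^*-1)J^\pi\ge1-\epsilon$.

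**Step 4: Overlap and hardness.** There are at most $(nLw+1)2^{3w}=\mathrm{poly}(H)$ classes. The law $d^\pi$ is uniform within each class, and $p_\infty\ge\rho\bar\mu$. Thus $\omega^\pi\le\mathrm{poly}(H)$. Property (c) follows as before, by decoding the class with $\sigma$.

Step 5 of Appendix C now applies with $m=\mathrm{poly}(H)$ and $\lambda=\Theta(H/\log H)$, and gives both time bounds. For the dichotomy, take $\epsilon<1-\alpha$ when $\pi\notin[p_0,p_1]$, and use Proposition 1 with $\kappa=1$ otherwise. ∎

## E Proof of Theorem 3

**Step 1: Part (a).** Define $\chi=\{c_1e+c_0(1-e)\}/\kappa$. By (1),

$$K^\pi(y\mid s)=2\kappa\,\chi(s,y)\,\bar P(y\mid s).$$

Since $K^\pi\ge0$, we have $\chi\in[0,1]$ on the support of $\bar P$. Proposing from $\bar P$ and accepting with probability $\chi$ therefore samples $K^\pi$ exactly, with $2\kappa$ proposals on average.

The algorithm uses $\widehat e$ in place of $e$ and clips the resulting $\widehat\chi$ to $[0,1]$. It takes the $I$th proposal if all earlier ones were rejected. Since $|c_1-c_0|\le\kappa$, we have $|\widehat\chi-\chi|\le|\widehat e-e|$.

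Couple the two samplers through common proposals and common uniform variables. Let $\mathcal E(s)$ be the mean classifier error at state $s$. Each proposal leads to different decisions with probability at most $\mathcal E(s)$. The two outputs therefore differ with probability at most $2\kappa\mathcal E(s)+\exp\{-I/(2\kappa)\}$.

If two coupled trajectories first differ at step $t$, their normalized returns differ by at most $2\gamma^t$. Summing over $t$, a trajectory truncated at length $T$ has bias at most

$$4\kappa H\mathcal E+2H\exp\{-I/(2\kappa)\}+\gamma^T.$$

Take $I=\lceil2\kappa\ln(8H/\alpha)\rceil$ and $T=\lceil H\ln(4/\alpha)\rceil$, and average $O(\alpha^{-2})$ trajectories.

**Step 2: Part (b).** Likelihoods give $e=P_1/(P_0+P_1)$ directly.

For the second claim, replace the simulator's integer draws by fair coins, changing the law of $(Z,Y)$ at each state by at most $\beta$ in total variation. This changes $e$ by at most $2\beta$ in mean absolute value.

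With an NP oracle, the number of satisfying inputs of a circuit can be approximated within a factor $1+\beta$, with failure probability $\beta$, in time polynomial in its size and $1/\beta$ (Stockmeyer, 1983). Apply this to the coin sequences that produce $y$ from $(s,z)$. The resulting classifier has $\mathcal E=O(\beta)$, and part (a) applies with $\beta$ a small multiple of $\alpha/(\kappa H)$.

**Step 3: Part (c).** We use the following theorem of Impagliazzo and Luby (1989). Suppose one-way functions do not exist. Let $F_H$ be a polynomial-time function of a uniform string $X$ of length $\mathrm{poly}(H)$, and let $\beta=1/\mathrm{poly}(H)$. Then there is a randomized polynomial-time algorithm $\mathrm{Inv}$ such that, for infinitely many $H$, the pairs $(X,F_H(X))$ and $(\mathrm{Inv}(F_H(X)),F_H(X))$ are within $\beta$ in total variation.

Let $F_H$ generate the simulator and the sampler for $\mu$. It then draws $S\sim\mu$, a fair bit $Z$ and $Y\sim P_Z(\cdot\mid S)$, and outputs the simulator together with $(S,Y)$. Implementing this with fair coins adds only an exponentially small error, as in Step 2. Given the output, $Z$ is Bernoulli with mean $e(S,Y)$.

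Run $\mathrm{Inv}$ independently $\lceil\beta^{-2}\rceil$ times, and let $\widehat e$ be the average of the values of $Z$ in the returned preimages. Then $\mathbb E|\widehat e-e|=O(\beta)$, where the expectation covers the random simulator and $S\sim\mu$.

Since $d^\pi\le\mathrm{poly}(H)\mu$, the mean of $\mathcal E$ over simulators is at most $\mathrm{poly}(H)\beta$. Choose $\beta$ to be a sufficiently small inverse polynomial. By Markov's inequality, $4\kappa H\mathcal E\le\alpha/2$ with probability at least $0.9$. Part (a), run with accuracy $\alpha/2$, then succeeds with overall probability at least $0.8$. ∎
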